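\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Instance Optimal Online Algorithm for Translation and Scale Invariant Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction with expert advice against a large class of expert selection strategies, with arbitrary real losses. Existing second order bounds pay for a code length that is fixed before any loss is seen. We give an algorithm that pays only for the complexity of the losses that occur. If the class is described by $K$ equivalence classes per round, its regret on every sequence of $T$ loss vectors is $O(\log T\log(KT))$ times the empirical Rademacher complexity of that sequence. No algorithm can guarantee less than this complexity, even if it is told the whole sequence up to one sign per round. The ratio previously available for such classes was the logarithm of the number of strategies, which can be linear in $T$. The algorithm is translation and scale invariant, needs no knowledge of the losses, and uses $O(K^3\log T)$ operations per round. It also satisfies a variance dependent bound that is optimal up to logarithmic factors, again sequence by sequence. The results extend to adversarial side information and to every class generated by a polynomial size dynamic program of unions and products. Some such structure is necessary: the factor $\log K$ cannot be removed, and there is a class over two experts against which every algorithm loses a factor of order $T^{1/6}$.
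\end{abstract}

\section{Introduction}\label{sec:intro}
Prediction with expert advice is a basic model of decision making without statistical assumptions \cite{cesabook}. In each of $T$ rounds, a forecaster puts probabilities on $M$ experts, sees their losses and pays the average. Its regret is its total payment minus the loss of the best strategy in a competition class $\cS$, where a strategy prescribes an expert for every round.

Against fixed experts, the guarantees have become steadily more sensitive to the data. Exponential weighting first gave bounds in terms of $T$ and a known loss range, or of the loss of the best expert \cite{littlestone,vovk,freund}. Cesa-Bianchi, Mansour and Stoltz \cite{cms} obtained second order bounds that need no knowledge of the losses and respect their translations and scalings; see also \cite{adahedge}. Later work combined second order terms with priors and quantiles \cite{gse,squint,clw,normalhedge}.

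Richer classes are usually exponentially large and are handled by dynamic programming \cite{herbster,takimoto,koolen,rahmanian}. Gokcesu and Gokcesu \cite{gg} joined these two lines of work. They group the strategies into equivalence classes and obtain the translation and scale invariant regret bound
\begin{align}
WD_T+2.4\sqrt{WV_T},\label{eq:gg}
\end{align}
where $D_T$ is the largest loss range, $V_T$ is the cumulative loss variance, and $W\geq\log|\cS|$ is a code length. Their aim is a regret that reflects how hard the competition is to learn. However, $W$ is fixed in advance. It charges as much for a choice between strategies whose losses nearly agree as for a choice between strategies whose losses differ greatly. Chaining removes this defect when the geometry of the losses is known beforehand \cite{cbl99,chaining}, but a scale free algorithm does not have that knowledge.

A natural measure of hardness for an individual loss sequence is its empirical Rademacher complexity $H_0$. This is the average regret of \emph{every} algorithm when the loss vector of each round is multiplied by a random sign. We call an algorithm instance optimal, with ratio $A$, if its regret is at most $AH_0$ on every sequence. Foster, Rakhlin and Sridharan \cite{zigzag} put forward this type of guarantee, tied it to martingale decoupling inequalities, and attained it efficiently for linear classes in several normed spaces. For the classes of \cite{gg}, the best general ratio we know of is of order $\log|\cS|$, obtained by treating each strategy as an expert in a bound such as those of \cite{cms}. This ratio can be of order $T$.

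In this paper we show that instance optimality is attainable, efficiently, for all these classes.
\begin{itemize}
\item With $K$ equivalence classes per round, we attain the ratio $O(\log T\log(KT))$ in $O(K^3\log T)$ operations per round. For any class generated by a dynamic program of size $N$, the ratio is $O(\log^2N)$, even with adversarial side information (Theorem \ref{thm:main} and Corollary \ref{cor:ratio}).
\item The same algorithm satisfies a second order bound. Up to logarithmic factors, this bound implies \eqref{eq:gg} and is optimal around every loss sequence (Corollary \ref{cor:second} and Theorem \ref{thm:lower}).
\item The factor $\log K$ is necessary. For unrestricted classes the ratio must be polynomial in $T$, even with two experts (Theorem \ref{thm:price}). Thus, the number of equivalence classes controls the possibility of adaptation as well as the running time.
\end{itemize}

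Several ingredients come from earlier work. Placing a learner at each union node of a circuit is the method of regret circuits \cite{circuits}. Quadratic corrections to the losses appear in \cite{cms,hazankale,clw}, and the cancellation of such terms between layers of learners appears in \cite{zhao}. Our weight update uses the power normalization of \cite{gg} and a form of the clipping in \cite{cutkosky}. The new steps are a system of corrections under which each node pays only for the Euclidean diameter of its own losses, and a comparison of the sum of these diameters with the lower bound.

Section \ref{sec:problem} states the problem and Section \ref{sec:method} gives the algorithm. Section \ref{sec:regret} contains the upper and lower bounds, Section \ref{sec:example} gives examples, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Description}\label{sec:problem}
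There are $M$ experts and $n$ contexts. A strategy is a map $s:\{1,\ldots,n\}\to\{1,\ldots,M\}$, and the competition class $\cS$ is a nonempty set of strategies. In round $t\in\{1,\ldots,T\}$ we observe a context $x_t$, choose a probability vector $p_t$, draw an expert from it, and observe the losses $l_t\in\mathbb{R}^M$. Contexts and losses are arbitrary, and only $\cS$ and $T$ are known in advance. The setting of \cite{gg} is the case $n=T$, $x_t=t$.

Experts that no strategy selects at $x_t$ are discarded in round $t$. An algorithm determines $p_t$ from $x_t$ and the earlier contexts and losses. Its regret, in expectation over the draws, is
\begin{align}
R_T\triangleq\sum_{t=1}^Tp_t\cdot l_t-\min_{s\in\cS}\sum_{t=1}^Tl_{t,s(x_t)}.
\end{align}
The ranges and variances are
\begin{align}
d_t\triangleq\max_ml_{t,m}-\min_ml_{t,m},\qquad v_t\triangleq\sum_mp_{t,m}(l_{t,m}-p_t\cdot l_t)^2,
\end{align}
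and we put $D_t\triangleq\max_{t'\leq t}d_{t'}$ and $V_t\triangleq\sum_{t'\leq t}v_{t'}$. We assume $D_T>0$, since otherwise the regret is zero.

Let $\sigma_1,\ldots,\sigma_T$ be independent uniform signs. The empirical Rademacher complexity of the realized sequence is
\begin{align}
H_0\triangleq\E\max_{s\in\cS}\sum_{t=1}^T\sigma_tl_{t,s(x_t)}.
\end{align}
We also need a second order version. Let $\bar l_t$ be $l_t$ minus the midpoint of its range, so that $|\bar l_{t,m}|\leq d_t/2$. For $0<\eta\leq1/D_T$, define
\begin{align}
H_\eta\triangleq\frac1\eta\log\E\max_{s\in\cS}\prod_{t=1}^T\left(1+\eta\sigma_t\bar l_{t,s(x_t)}\right).\label{eq:H}
\end{align}
The expectation is the Shtarkov sum \cite{shtarkov} of a family of biased coin sequences, one for each strategy. Expanding the products shows that $H_\eta\to H_0$ as $\eta\to0$.

Our goal is one algorithm with $R_T\lesssim H_\eta+\eta V_T$, up to logarithmic factors, for every sequence and every $\eta\in[0,1/D_T]$.

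\section{Methodology}\label{sec:method}
We describe the class by a \emph{decomposition}, which is a finite acyclic system of \emph{blocks}. Each block $b$ has a nonempty set $X_b$ of contexts, called its scope, and a nonempty set $\cS_b$ of maps from $X_b$ to the experts.
\begin{itemize}
\item A \emph{leaf} has a single context and a single map, so it names one expert.
\item Every other block has between $1$ and $K$ \emph{options}. An option is a list of blocks, its \emph{parts}, whose scopes partition $X_b$, and
\begin{align}
\cS_b=\bigcup_{\text{options }j\text{ of }b}\ \prod_{\text{parts }u\text{ of }j}\cS_u.
\end{align}
\end{itemize}
All blocks are descendants of a non-leaf root, whose set is $\cS$. The height $k_b$ is $0$ for a leaf, and otherwise is one more than the largest height of a part of $b$. The height of the root is $h$. The size $N$ is the number of blocks plus the total number of parts in all options. This is the usual form of a dynamic program for finding the best strategy; it is also known as a smooth decomposable circuit \cite{darwiche}.

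A \emph{parse tree} chooses one option at the root, then one option at each part of that option, and so on. Its leaves spell a strategy, and every strategy has a parse tree. Two blocks of a parse tree have disjoint scopes unless one is an ancestor of the other.

The equivalence classes of \cite{gg} form a \emph{trellis}. For each $i\in\{1,\ldots,n\}$ there is a layer of at most $K$ states, each state names an expert, and some transitions between consecutive layers are allowed. The strategies are the expert sequences along the paths. To decompose a trellis, add a start state in layer $0$ and bisect $\{1,\ldots,n\}$ recursively. A block consists of a resulting interval $\{i+1,\ldots,i'\}$ together with a state in layer $i$ and a state in layer $i'$. Its options are the feasible states at the bisection point, and each has two parts. The root has one option for each feasible final state. This gives $h\leq\lceil\log_2n\rceil+1$, and the construction takes $O(nK^3)$ operations.

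A block is \emph{active} in round $t$ if $x_t\in X_b$. Each option $j$ of an active block has exactly one active part, which we call $b_j$. Every non-leaf block keeps a probability vector $w_b$ on its options. An active leaf proposes the point mass $q_b$ on its expert, the other active blocks propose
\begin{align}
q_b=\sum_jw_{b,j}q_{b_j},\label{eq:q}
\end{align}
and $p_t$ is the proposal of the root.

We want each block to learn at the scale of the losses of its own set $\cS_b$. The difficulty is that its options are themselves learners. Their losses can be far, in Euclidean distance, from those of every fixed strategy. We therefore give each block an \emph{anchor}, the member of $\cS_b$ obtained by always taking the first option, and charge the block for straying from it.

After observing $l_t$, we choose a number $\theta_t\geq d_t$, specified below, and process the active blocks in order of increasing height. A leaf that names expert $m$ has $y_b=c_b=l_{t,m}$ and $\rho_b=0$. Every other active block computes
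\begin{align}
y_b=-\theta_t\log\sum_jw_{b,j}e^{-y_{b_j}/\theta_t},\qquad c_b=c_{b_1}.\label{eq:yc}
\end{align}
By induction, $y_b=-\theta_t\log\sum_mq_{b,m}e^{-l_{t,m}/\theta_t}$ is the mix loss of the proposal, and $c_b$ is the loss of the anchor. The block then updates its estimate $\rho_b$ of its own scale:
\begin{align}
Q_{b,j}&\leftarrow Q_{b,j}+(c_{b_j}-c_b)^2\quad\text{for all }j,\label{eq:Q}\\
\rho_b&\leftarrow\max_j\max\left\{\rho_b,\ \rho_{b_j},\ \sqrt{Q_{b,j}},\ |y_{b_j}-c_b|\right\}.\label{eq:rho}
\end{align}
With $a_b\triangleq4(1+k_b/h)\in[4,8]$, the penalty and the penalized loss of an active block in this round are
\begin{align}
P_b(y)\triangleq\begin{cases}\dfrac{(y-c_b)^2}{a_b\rho_b},&0<\rho_b\leq\theta_t,\\[2mm]0,&\text{otherwise},\end{cases}
\qquad f_b(y)\triangleq y+P_b(y).\label{eq:f}
\end{align}
The penalty makes the local problem exp-concave. Since $a_b$ grows with the height, the penalty paid by a part also covers most of the penalty that its parent will charge.

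Finally, a non-leaf block computes its new temperature $\tau'=9\min\{\rho_b,\theta_t\}$. If $\tau'>0$, it updates its weights and its temperature $\tau_b$ by
\begin{align}
w_{b,j}\leftarrow\frac{\big(w_{b,j}e^{-f_b(y_{b_j})/\tau'}\big)^{\tau_b/\tau'}}{\sum_i\big(w_{b,i}e^{-f_b(y_{b_i})/\tau'}\big)^{\tau_b/\tau'}},\qquad\tau_b\leftarrow\tau'.\label{eq:w}
\end{align}

The number $\theta_t$ is tuned with a regret budget $B$:
\begin{align}
\theta_t=\max\{D_t,\ \kappa V_t/B\},\qquad\kappa\triangleq8(1+2\log T).\label{eq:theta}
\end{align}
Whenever the regret exceeds the budget, we raise the budget and \emph{reset} the blocks, which means making every $w_b$ uniform and setting every $Q_{b,j}$, $\rho_b$ and $\tau_b$ to zero. Algorithm \ref{alg:main} lists the steps.

\begin{algorithm}[!t]
\caption{Instance Optimal Expert Selection}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $B=0$ and reset the blocks
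\FOR{$t=1$ \TO $T$}
\STATE Observe $x_t$ and play the proposal $p_t$ of the root, given by \eqref{eq:q}
\STATE Observe $l_t$ and compute $D_t$, $V_t$ and $R_t$
\IF{$B>0$}
\STATE Compute $\theta_t$ by \eqref{eq:theta}
\STATE Apply \eqref{eq:yc}--\eqref{eq:w} to the active non-leaf blocks in order of increasing height
\ENDIF
\IF{$R_t>B$}
\STATE Set $B=2R_t$ and reset the blocks
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:inv}
Replace $l_{t,m}$ by $\alpha l_{t,m}+\mu_t$, for any $\alpha>0$ and any real $\mu_t$. Then $y_b$ and $c_b$ undergo the same map, while $B$, $\theta_t$, $\rho_b$, $\tau_b$ and the penalties are multiplied by $\alpha$. The weights, and hence all $p_t$, are unchanged.
\end{remark}

\begin{remark}\label{rem:time}
We obtain $p_t$ by passing a unit mass down from the root. To obtain $R_t$, we maintain the least cumulative loss in each $\cS_b$, which is a minimum over options of a sum over parts and changes only when $b$ is active. Resets are done lazily with time stamps. A round therefore costs $O(N)$ real operations. For a trellis it costs $O(K^3\log n)$, since $O(K^2\log n)$ blocks are active.
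\end{remark}

\section{Regret Analysis}\label{sec:regret}
We first bound the regret by a sum of diameters along a parse tree. We then compare this sum with $H_\eta$.

\subsection{Notation and Definitions}
\begin{enumerate}
\item An \emph{epoch} is a maximal run of rounds played with the same budget $B$.
\item $I$ is an initial segment of an epoch with $B>0$. On $I$, $\theta_t$ is positive and nondecreasing, and $\bar\theta$ is its last value.
\item $I_b$ is the set of rounds of $I$ in which $b$ is active. In a sum over $I_b$, the symbols $b_j,y_b,c_b,P_b,f_b$ refer to the round in question, and $\rho_b$ is taken after the update \eqref{eq:rho}.
\item $\Delta_b\triangleq\max_{s,s'\in\cS_b}\big(\sum_{t\leq T:\,x_t\in X_b}(l_{t,s(x_t)}-l_{t,s'(x_t)})^2\big)^{1/2}$ is the diameter of $b$. It is zero for a leaf.
\item $\Gamma(\theta)\triangleq\max_{\mathcal{T}}\sum_{b\in\mathcal{T}}\min\{\Delta_b,\theta\}$, where $\mathcal{T}$ ranges over the parse trees and $0<\theta\leq\infty$.
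\item $L\triangleq9(1+\log K)+h/2$ and $A\triangleq1638\,h(h+\log K)$. We have not optimized the constants.
\item $\log$ is the natural logarithm and $\|\cdot\|$ is the Euclidean norm.
\end{enumerate}
We use Khintchine's inequality \cite{szarek} and the standard maximal inequality \cite{cesabook}: for a vector $z$ and a finite set $Z$ of vectors,
\begin{align}
\E\Big|\sum_t\sigma_tz_t\Big|\geq\frac{\|z\|}{\sqrt2},\qquad\E\max_{z\in Z}\sum_t\sigma_tz_t\leq\sqrt{2\log|Z|}\,\max_{z\in Z}\|z\|.\label{eq:std}
\end{align}

\subsection{Useful Lemmas}
The first lemma says that a block never overestimates its scale.
\begin{lemma}\label{lem:scale}
At all times, $\rho_b\leq\Delta_b$.
\end{lemma}
\begin{proof}
We use induction on the height and on time, and check the terms of \eqref{eq:rho}. First, $\rho_{b_j}\leq\Delta_{b_j}\leq\Delta_b$, because two members of $\cS_{b_j}$ can be completed in the same way to members of $\cS_b$. Second, $\sqrt{Q_{b,j}}$ is the distance, over some of the rounds, between the losses of two members of $\cS_b$: its anchor, and the combination of the anchors of the parts of option $j$. Third, $y_{b_j}$ and $c_b$ both lie between the least and the largest loss of a member of $\cS_b$ in the current round.
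\end{proof}

Next, each block has small regret in its own penalized loss.
\begin{lemma}\label{lem:local}
For every non-leaf block $b$ and each of its options $j$,
\begin{align*}
\sum_{t\in I_b}\big(f_b(y_b)-f_b(y_{b_j})\big)\leq9(1+\log K)\min\{\Delta_b,\bar\theta\}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

A block and its parts use different penalties. The cost of changing from one to the other depends only on the anchors, however far the learners have moved.
\begin{lemma}\label{lem:hand}
For every non-leaf block $b$ and each of its options $j$,
\begin{align*}
\sum_{t\in I_b}\big(f_b(y_{b_j})-f_{b_j}(y_{b_j})\big)\leq\frac h2\min\{\Delta_b,\bar\theta\}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:hand}.
\end{proof}

These two bounds telescope along a parse tree.
\begin{lemma}\label{lem:epoch}
For every $s\in\cS$,
\begin{align*}
\sum_{t\in I}\big(p_t\cdot l_t-l_{t,s(x_t)}\big)\leq\sum_{t\in I}\frac{v_t}{\theta_t}+L\,\Gamma(\bar\theta).
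\end{align*}
\end{lemma}
\begin{proof}
Let $o$ be the root. Since $\theta_t\geq d_t$ and $e^z\leq1+z+z^2$ for $z\leq1$,
\begin{align*}
p_t\cdot l_t-y_o=\theta_t\log\sum_mp_{t,m}e^{(p_t\cdot l_t-l_{t,m})/\theta_t}\leq\frac{v_t}{\theta_t}.
\end{align*}
Fix a parse tree $\mathcal{T}$ of $s$, and let $j(b)$ be its option at $b$. In round $t$, the active blocks of $\mathcal{T}$ form a path from the root to a leaf, and the penalized loss of that leaf is $l_{t,s(x_t)}$. As $y_o\leq f_o(y_o)$,
\begin{align*}
y_o-l_{t,s(x_t)}\leq\sum_{b}\big(f_b(y_b)-f_{b_{j(b)}}(y_{b_{j(b)}})\big),
\end{align*}
where the sum is over the non-leaf blocks of the path. Sum over $t\in I$, and apply Lemmas \ref{lem:local} and \ref{lem:hand} to each non-leaf block of $\mathcal{T}$.
\end{proof}

The blocks of equal height in a parse tree can be varied independently without leaving the class. Their diameters therefore add up in $H_\eta$ as well.
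\begin{lemma}\label{lem:gamma}
For $0<\eta\leq1/D_T$, we have $D_T\leq\Gamma(1/\eta)\leq21\,h\,H_\eta$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:gamma}.
\end{proof}

Finally, small height is no restriction. The following is the classical depth reduction for circuits \cite{vsbr,raz}, in the form that we need.
\begin{lemma}\label{lem:depth}
A decomposition of size $N$ can be converted, in polynomial time, into a decomposition of the same class with height at most $2\log_2n+1$, with $O(N)$ options per block, and of size $O(N^3)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:depth}.
\end{proof}

\subsection{Performance Results}
We can now state the main result.
\begin{theorem}\label{thm:main}
For every sequence of contexts and real losses, and simultaneously for all $\eta\in[0,1/D_T]$, Algorithm \ref{alg:main} satisfies
\begin{align*}
R_T\leq2\kappa\eta V_T+78(h+\log K)\,\Gamma(1/\eta)\leq2\kappa\eta V_T+AH_\eta.
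\end{align*}
In particular, $R_T\leq AH_0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:ratio}
Let $n\geq2$. There is a translation and scale invariant algorithm with $R_T\leq AH_0$ on every sequence, where
\begin{enumerate}
\item for a trellis with $K$ states per layer, $A=O(\log n\log(Kn))$ and a round costs $O(K^3\log n)$ operations;
\item for a class with a decomposition of size $N$ and any height, $A=O(\log n\log N)$ and a round costs $O(N^3)$ operations.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main} with Remarks \ref{rem:inv} and \ref{rem:time}. In the second case, first apply Lemma \ref{lem:depth}, and note that $n\leq N$.
\end{proof}

Theorem \ref{thm:main} also gives a bound of the form \eqref{eq:gg}, in which strategies with identical losses count only once.
\begin{corollary}\label{cor:second}
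Let $\widehat W\leq\log|\cS|$ be the logarithm of the number of distinct sequences $(l_{t,s(x_t)})_{t\leq T}$ with $s\in\cS$. Then
\begin{align*}
R_T\leq A\widehat WD_T+2\sqrt{2\kappa A\widehat WV_T}.
\end{align*}
\end{corollary}
\begin{proof}
Each product in \eqref{eq:H} is positive with mean one. Bounding the maximum by a sum gives $H_\eta\leq\widehat W/\eta$. Take $\eta=\min\{1/D_T,(A\widehat W/(2\kappa V_T))^{1/2}\}$.
\end{proof}

\begin{remark}
In \cite{gg}, transitions carry probabilities, and one competes with the paths of code length at most $W$. To cover this case, round the code length of each transition down to a multiple of $1/T$, store the running sum in the state, and forbid sums above $W$. This multiplies $K$ by at most $TW+1$. The new trellis contains all those paths and has at most $e^{W+1}$ paths in total.
\end{remark}

We turn to lower bounds. No single sequence can be hard for all algorithms, since an algorithm may have it built in. We therefore hide one bit per round. Given losses $l$, a number $\eta\in[0,1/D_T]$ and signs $\sigma$, define
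\begin{align}
l^\sigma_{t,m}\triangleq\begin{cases}-\sigma_t\bar l_{t,m},&\eta=0,\\-\frac1\eta\log(1+\eta\sigma_t\bar l_{t,m}),&\eta>0.\end{cases}\label{eq:flip}
\end{align}
In each round, the distance between the losses of any two experts changes by a factor in $[2/3,2]$. For $\eta=0$ it does not change at all.

\begin{theorem}\label{thm:lower}
Fix any class, contexts, losses $l$ and $\eta\in[0,1/D_T]$, and let $H_\eta$ be computed from $l$. For every algorithm, even one that knows all of these, there is a $\sigma$ such that its regret and variance on $l^\sigma$ satisfy
\begin{align*}
R_T-\tfrac14\eta V_T\geq H_\eta.
\end{align*}
Algorithm \ref{alg:main}, which knows neither $l$ nor $\eta$, satisfies $R_T-\frac14\eta V_T\leq8\kappa AH_\eta$ on every $l^\sigma$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}. The first part follows the arguments of Cover \cite{cover} and Shtarkov \cite{shtarkov}.
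\end{proof}

One might hope that the dependence of the ratio on $K$ is only a cost of efficiency. The next theorem shows that it applies to all algorithms.
\begin{theorem}\label{thm:price}
Let $r$ be a positive integer, $T=r^3$ and $x_t=t$.
\begin{enumerate}
\item For the class of $K=2^r$ fixed experts, every algorithm has, on some loss sequence, positive regret with $R_T\geq\frac16(\log_2K)H_0$.
\item There is a class over two experts for which every algorithm has, on some sequence of losses in $\{-1,0,1\}$, positive regret with $R_T\geq\frac1{16}T^{1/6}H_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:price}.
\end{proof}

\begin{remark}
The first part extends to larger $T$ by adding rounds with zero losses. Hence, for $\log_2^3K\leq T\leq K$, the trellis ratio in Corollary \ref{cor:ratio} is within $O(\log T)$ of the best possible. For the second part, recall that with two experts and $x_t=t$, Cover's method \cite{cover} attains regret $H_0$ against any class if $d_1,\ldots,d_T$ are known in advance. Thus, not knowing the scale of each round has a polynomial price in general, and a polylogarithmic price for trellises of polynomial size.
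\end{remark}

\section{Example Applications}\label{sec:example}
In each example the algorithm is given only the trellis and $T$.

\emph{Two scales.} Let $M=2$, $x_t=t$ and $T=1+r^3$. The first round is a segment of its own, and the other rounds form $r$ segments of length $r^2$. The strategies are those that are constant on each segment, so $K=2$. Expert $1$ always has loss $0$. Expert $2$ has loss $1$ in the first round and $r^{-2}$ afterwards. Then $H_0\leq\frac12+r\cdot\frac1{2r}=1$, and Algorithm \ref{alg:main} has regret $O(\log^2T)$.

For comparison, run the algorithm of \cite{gg} with transitions that redraw the expert uniformly at the start of each segment. Its learning rate is at most $1/D_t=1$, so the log-odds of the two experts never exceed $1$ within a segment. Its regret is therefore at least $r/(1+e)$, which is of order $T^{1/3}$.

\emph{Drifting experts.} Let $M=T$ be a power of two and $x_t=t$, and let a strategy change its expert index by at most one per round. Then $|\cS|\geq2^{T-1}$, so \eqref{eq:gg} is at least of order $TD_T$, the trivial bound. Suppose that the losses happen to satisfy $|l_{t,m}-l_{t,m'}|\leq(|m-m'|/M)^\alpha$ for some $\alpha\in(0,1]$. A block of $k$ rounds other than the root fixes the last expert, so $\Delta_b\leq\sqrt k\,(2k/T)^\alpha$. A parse tree has $T/k$ such blocks for each power of two $k\leq T$, and the root has diameter at most $\sqrt T$. Theorem \ref{thm:main} with $\eta=0$ gives
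\begin{align}
R_T=O\big(T^{\max\{1/2,\,1-\alpha\}}\log^2T\big),
\end{align}
without convexity and without knowledge of $\alpha$.

\emph{Isotonic regression.} Let expert $m$ predict $z_m=m/M$, let $l_{t,m}=(z_m-\omega_t)^2$ with outcomes $\omega_t\in[0,1]$, and let $\cS$ be the nondecreasing maps. The contexts may arrive in any order and may repeat. Predicting the mean $\sum_mp_{t,m}z_m$ saves the variance of $z_m$ under $p_t$, which is at least $v_t/4$. With $\eta=1/(8\kappa)$, the square loss regret is therefore at most $78(h+\log M)\Gamma(8\kappa)$.

If a block is active in $T_b$ rounds and its end states differ by $\delta_b$ in prediction, then $\Delta_b\leq2\delta_b\sqrt{T_b}$. Here the start state counts as prediction $0$, and $\delta_b=1$ at the root. Over the blocks of one height in a parse tree, $\sum\delta_b\leq1$ and $\sum T_b\leq T$. By H\"older's inequality,
\begin{align}
\sum_b\min\{\Delta_b,\theta\}\leq\theta^{1/3}\sum_b(2\delta_b)^{2/3}T_b^{1/3}\leq(4\theta T)^{1/3}.
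\end{align}
So the same algorithm recovers, up to logarithmic factors, the minimax rate $T^{1/3}$ of \cite{isotonic}.

\section{Conclusion}\label{sec:conc}
For every competition class generated by a small dynamic program, one efficient, translation and scale invariant algorithm matches the complexity of each loss sequence up to logarithmic factors, with or without a variance term. For unrestricted classes this is impossible. Our bound does not improve on \eqref{eq:gg} in the worst case, where it loses logarithmic and constant factors. It remains open whether the factor $h$ in Theorem \ref{thm:main} can be removed, and whether $T^{1/6}$ is the true worst ratio for two experts.

\appendices

\section{Proof of Lemma \ref{lem:local}}\label{app:local}
Consider a round in $I_b$. Write $f=f_b$, and let $\tau$ and $\tau'$ be the temperatures before and after the update. Since $\rho_b$ and $\theta_t$ do not decrease within an epoch, $\tau\leq\tau'$. Put $g_i=f(y_b)-f(y_{b_i})$ for each option $i$.

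If $\rho_b=0$, then every $y_{b_i}$ equals $c_b$, so $g_i=0$, and the weights and the temperature do not change. Suppose now that $\rho_b>0$. Let $J$ be the smallest interval containing all $y_{b_i}$. It also contains $y_b$. We claim that
\begin{align}
\tau'\big(f''+f'/\theta_t\big)\geq(f')^2\ \text{ on }J,\qquad g_i\leq\tau'\ \text{ for all }i.\label{eq:claims}
\end{align}
\begin{itemize}
\item If $\rho_b\leq\theta_t$, then $\tau'=9\rho_b$, and $|y-c_b|\leq\rho_b$ on $J$ by \eqref{eq:rho}. Since $4\leq a_b\leq8$, we have $f'\in[1/2,3/2]$ and $f''\geq1/(4\rho_b)$ on $J$. This gives the first claim, and $g_i\leq\frac32\cdot2\rho_b$ gives the second.
\item If $\rho_b>\theta_t$, then $\tau'=9\theta_t$ and $f(y)=y$. The first claim is immediate, and $g_i\leq d_t\leq\theta_t$.
\end{itemize}

Let $F(z)=f(-\theta_t\log z)$. Then $F'(z)^2=(\theta_t/z)^2(f')^2$ and $F''(z)=(\theta_t/z)^2(f''+f'/\theta_t)$. By \eqref{eq:claims}, $\tau'F''\geq(F')^2$, so $e^{-F/\tau'}$ is concave on $\{e^{-y/\theta_t}:y\in J\}$. Since $e^{-y_b/\theta_t}=\sum_iw_{b,i}e^{-y_{b_i}/\theta_t}$, Jensen's inequality gives
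\begin{align}
\sum_iz_i\leq1,\qquad\text{where }z_i\triangleq w_{b,i}e^{g_i/\tau'}.
\end{align}

Let $\gamma=\tau/\tau'\in[0,1]$. By \eqref{eq:w}, the new weight of option $j$ is $w'_{b,j}=z_j^\gamma/\sum_iz_i^\gamma$, and $\sum_iz_i^\gamma\leq K^{1-\gamma}$ by concavity. With $\Phi=-\tau\log w_{b,j}$ and $\Phi'=-\tau'\log w'_{b,j}$, it follows that
\begin{align}
\Phi'\leq\Phi-\gamma g_j+(\tau'-\tau)\log K.
\end{align}
Moreover, $(1-\gamma)g_j\leq\tau'-\tau$ by \eqref{eq:claims}. Hence
\begin{align}
g_j\leq\Phi-\Phi'+(\tau'-\tau)(1+\log K).
\end{align}
Sum over $I_b$. Initially $\Phi=\tau=0$, and $\Phi$ is always nonnegative. By Lemma \ref{lem:scale}, the final temperature is at most $9\min\{\Delta_b,\bar\theta\}$. This proves the lemma.

\section{Proof of Lemma \ref{lem:hand}}\label{app:hand}
Write $u=b_j$. The summand is $P_b(y_u)-P_u(y_u)$, which is nonpositive unless $0<\rho_b\leq\theta_t$. Consider a round in which $0<\rho_b\leq\theta_t$. By \eqref{eq:rho}, $\rho_u\leq\rho_b\leq\theta_t$. Since $k_u\leq k_b-1$,
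\begin{align}
a_b\rho_b\geq a_u\rho_u+4\rho_b/h.
\end{align}
If $\rho_u>0$, the Cauchy--Schwarz inequality gives
\begin{align}
P_b(y_u)\leq\frac{\big((y_u-c_u)+(c_u-c_b)\big)^2}{a_u\rho_u+4\rho_b/h}\leq P_u(y_u)+\frac h4\cdot\frac{(c_u-c_b)^2}{\rho_b}.
\end{align}
If $\rho_u=0$, then $y_u=c_u$, either because $u$ is a leaf or by \eqref{eq:yc} and \eqref{eq:rho}. The same bound then holds.

Let $Q$ and $Q'$ be the values of $Q_{b,j}$ before and after the round. Since $\rho_b\geq\sqrt{Q'}$,
\begin{align}
\frac{(c_u-c_b)^2}{\rho_b}=\frac{Q'-Q}{\rho_b}\leq2\big(\sqrt{Q'}-\sqrt Q\big).
\end{align}
The sum in the lemma is therefore at most $\frac h2\sqrt{Q_{b,j}}$, evaluated in the last round of $I_b$ with $0<\rho_b\leq\theta_t$; if there is no such round, the sum is nonpositive. In that round, $\sqrt{Q_{b,j}}\leq\rho_b\leq\min\{\Delta_b,\bar\theta\}$ by Lemma \ref{lem:scale}. This proves the lemma.

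\section{Proof of Lemma \ref{lem:gamma}}\label{app:gamma}
The root has diameter at least $D_T$, which gives the first inequality.

For the second, we start with two strategies. Let $\alpha,\alpha'$ be vectors with entries in $[-1/2,1/2]$, let $\delta=\alpha-\alpha'$, and put $U=\prod_t(1+\sigma_t\alpha_t)$ and $U'=\prod_t(1+\sigma_t\alpha'_t)$. We claim that
\begin{align}
\log\E\max\{U,U'\}\geq\tfrac1{21}\min\{\|\delta\|,1\}.\label{eq:two}
\end{align}
Up to the constant, this is a known bound on the total variation distance between product distributions \cite{kontorovich}. We include a proof.

Since $\E U=\E U'=1$,
\begin{align}
\E\max\{U,U'\}=1+\tfrac12\E|U-U'|=1+\tfrac12\E'\Big|\prod_t(1+\xi_t)-1\Big|,
\end{align}
where $\E'$ is the expectation under the density $U'$ and $\xi_t=\sigma_t\delta_t/(1+\sigma_t\alpha'_t)$. Under $\E'$, the $\xi_t$ are independent and have mean zero. Each takes two values of modulus at least $\frac23|\delta_t|$.

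The function $|\prod_t(1+\xi_t)-1|$ is convex in each $\xi_t$. Among the mean zero distributions on an interval, the one on the endpoints maximizes the expectation of a convex function. So the expectation does not increase if we replace the $\xi_t$, one at a time, by $\gamma\delta_t\sigma_t$ with independent uniform signs and any $\gamma\in[0,2/3]$. Choose $\gamma$ so that $\epsilon\triangleq\gamma\|\delta\|=\frac15\min\{\|\delta\|,1\}$.

In the expansion of $\prod_t(1+\gamma\delta_t\sigma_t)-1$, the linear part has expected modulus at least $\epsilon/\sqrt2$ by \eqref{eq:std}. By orthogonality, the remainder has second moment
\begin{align}
\prod_t(1+\gamma^2\delta_t^2)-1-\epsilon^2\leq e^{\epsilon^2}-1-\epsilon^2\leq\epsilon^4.
\end{align}
Therefore $\E\max\{U,U'\}\geq1+\frac12(\epsilon/\sqrt2-\epsilon^2)\geq1+\epsilon/4$. Since $\epsilon/4\leq1/20$ and $\log(1+z)\geq z/(1+z)$, we obtain \eqref{eq:two}.

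Now fix a parse tree, its strategy $s$, and a height $k\in\{1,\ldots,h\}$. No block of height $k$ is an ancestor of another, so those in the tree have disjoint scopes. For each of them, pick two members of $\cS_b$ that attain $\Delta_b$. Replace $s$ on each of these scopes by either of the two members. All the resulting strategies belong to $\cS$, because each is obtained by replacing disjoint subtrees of the parse tree.

Restrict the maximum in \eqref{eq:H} to these strategies. It factors into one maximum of two products for each block, and a product over the remaining rounds. These factors depend on disjoint sets of signs, and the last has mean one. By \eqref{eq:two},
\begin{align}
\eta H_\eta\geq\frac1{21}\sum_{b\text{ in the tree}:\,k_b=k}\min\{\eta\Delta_b,1\}.
\end{align}
Dividing by $\eta$ and summing over $k$ proves the lemma.

\section{Proof of Lemma \ref{lem:depth}}\label{app:depth}
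By adding $O(N)$ blocks, we may assume that every option has one or two parts. We write $(g;u,u')$ for an option of $g$ with the two parts $u,u'$, in either order, and call it a split.

The new blocks are the old leaves and two further kinds. The block $[b]$ has scope $X_b$ and set $\cS_b$. If $z$ is $b$ or a descendant of $b$, the block $[b:z]$ has scope $X_b\setminus X_z$. Its set consists of the restrictions to that scope of the maps spelled by parse trees rooted at $b$ that contain $z$. Factors with empty scope are omitted below.

Let $[b]$ have $k$ contexts. If $k=1$, it is a union of leaves. If $k\geq2$, walk down any parse tree of $b$ while the scope has more than $k/2$ contexts. The walk stops at a split $(g;u,u')$ with $|X_g|>k/2$ and $|X_u|,|X_{u'}|\leq k/2$. Hence
\begin{align}
[b]=\bigcup\,[b:g]\times[u]\times[u'],
\end{align}
with the union over all such splits for which $[b:g]$ is defined. The reverse inclusion holds because subtrees can be substituted. Each factor has at most $k/2$ contexts.

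Let $[b:z]$ have $k\geq1$ contexts. On the path from $b$ to $z$ in a parse tree, let $g$ be the last block with $|X_g\setminus X_z|>k/2$. Its option is a split $(g;u,u')$ with $u$ on the path and $|X_u\setminus X_z|\leq k/2$. In the same way,
\begin{align}
[b:z]=\bigcup\,[b:g]\times[u:z]\times[u'],
\end{align}
with the union over all such splits for which the factors are defined. The first two factors have at most $k/2$ contexts. The third is of the first kind and has at most $k$.

By induction on $k$, blocks of the first kind have height at most $2\log_2k+1$, and those of the second kind have height at most $2\log_2k+2$. There are $O(N^2)$ blocks with $O(N)$ options each. They are found by computing scopes and reachability, and we keep the descendants of the new root.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $\eta\in(0,1/D_T]$, write $\Gamma=\Gamma(1/\eta)$, and let
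\begin{align}
B^*=\max\{\kappa\eta V_T,\ 4L\Gamma\}.
\end{align}
By Lemma \ref{lem:gamma}, $B^*\geq2D_T$. We show that an epoch with $B\geq B^*$ never ends in a reset.

Let $I$ be an initial segment of such an epoch. By \eqref{eq:theta}, $\bar\theta\leq1/\eta$, so
\begin{align}
L\,\Gamma(\bar\theta)\leq B/4.\label{eq:b1}
\end{align}
To bound $\sum_{t\in I}v_t/\theta_t$, put $V_*=B^2/(16T)$. Since $v_t\leq d_t^2/4$ and $\theta_t\geq d_t$, we have $v_t/\theta_t\leq\sqrt{v_t}/2$. By the Cauchy--Schwarz inequality,
\begin{align}
\sum_{t\in I:\,V_t\leq V_*}\frac{v_t}{\theta_t}\leq\frac12\sqrt{TV_*}=\frac B8.\label{eq:b2}
\end{align}
In the other rounds we use $v_t/\theta_t\leq(B/\kappa)v_t/V_t$. The ratio $v_t/V_t$ is at most $1$ in the first of these rounds and at most $\log(V_t/V_{t-1})$ in the rest. Also, $V_T/V_*\leq4T^2D_T^2/B^2\leq T^2$. Hence
\begin{align}
\sum_{t\in I:\,V_t>V_*}\frac{v_t}{\theta_t}\leq\frac B\kappa(1+2\log T)=\frac B8.\label{eq:b3}
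\end{align}
By Lemma \ref{lem:epoch} and \eqref{eq:b1}--\eqref{eq:b3}, the regret on $I$ against every strategy is at most $B/2$. The regret just before the epoch was $B/2$. So $R_t\leq B$ throughout the epoch, and no reset occurs.

At the end of every round, the regret is at most the current budget. If there is never a reset, then $R_T\leq0$. Otherwise, let the last reset occur in round $t$. The budget before it was less than $B^*$, so $R_t\leq R_{t-1}+d_t\leq B^*+D_T$. Therefore
\begin{align}
R_T\leq2R_t\leq2B^*+2D_T\leq2\kappa\eta V_T+(8L+2)\Gamma.
\end{align}
Since $h\geq1$, we have $8L+2=74+72\log K+4h\leq78(h+\log K)$. This is the first inequality. The second follows from Lemma \ref{lem:gamma} and $78\cdot21=1638$. The algorithm does not depend on $\eta$, so the case $\eta=0$ follows by letting $\eta\to0$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
On the losses $l^\sigma$, the vector $p_t$ depends only on $\sigma_1,\ldots,\sigma_{t-1}$. If $\eta=0$ and the signs are uniform, the expected loss of the algorithm is zero. Its expected regret is then exactly $H_0$, so some $\sigma$ gives $R_T\geq H_0$.

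Let $\eta>0$. The product $\prod_t(1+\eta\sigma_tp_t\cdot\bar l_t)$ has mean one. By \eqref{eq:H}, some $\sigma$ satisfies
\begin{align}
\max_{s\in\cS}\prod_t\big(1+\eta\sigma_t\bar l_{t,s(x_t)}\big)\geq e^{\eta H_\eta}\prod_t\big(1+\eta\sigma_tp_t\cdot\bar l_t\big).
\end{align}
Taking logarithms and using \eqref{eq:flip}, the regret on $l^\sigma$ satisfies
\begin{align}
R_T\geq H_\eta+\frac1\eta\sum_t\log\sum_mp_{t,m}e^{\eta(p_t\cdot l_t^\sigma-l^\sigma_{t,m})}.
\end{align}
In each round, the exponents have mean zero and variance $\eta^2v_t$ under $p_t$, and they lie in an interval of length $\log3$. In particular, $\eta^2v_t\leq1$. We have $e^z\geq1+z+z^2/3$ for $z\geq-\log3$, and $\log(1+z/3)\geq z/4$ for $z\in[0,1]$. So the logarithm in round $t$ is at least $\eta^2v_t/4$, which proves the lower bound.

For the upper bound with $\eta=0$, note that $l^\sigma$ has the same $H_0$ as $l$. For $\eta>0$, the ranges and diameters of $l^\sigma$ are at most twice those of $l$. We may therefore apply the first inequality of Theorem \ref{thm:main} to $l^\sigma$ with $\eta/(8\kappa)$ in place of $\eta$. Since $\min\{2\Delta_b,8\kappa/\eta\}\leq8\kappa\min\{\Delta_b,1/\eta\}$, this gives
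\begin{align}
R_T-\tfrac14\eta V_T\leq8\kappa\cdot78(h+\log K)\,\Gamma(1/\eta),
\end{align}
with $\Gamma$ computed from $l$. Lemma \ref{lem:gamma} completes the proof.

\section{Proof of Theorem \ref{thm:price}}\label{app:price}
In both parts we divide the rounds into $r$ phases of length $r^2$ and generate the losses at random. Every loss has conditional mean zero given the past, so every algorithm has expected loss zero. We bound $\E R_T$ from below, and we bound $H_0$ from above on every outcome.

\emph{Part 1.} We keep a set of surviving experts, initially all $2^r$ of them. At the start of a phase, split the survivors into two halves. In each round of the phase, all experts in the first half receive the same loss. It is $-r^{-2}$ with probability $r^2/(r^2+1)$, and $1$ otherwise. The second event is a crash, and after a crash all losses in the phase are zero. All other experts have loss zero. The second half survives if there was a crash, and the first half survives otherwise.

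A phase has no crash with probability $(1+r^{-2})^{-r^2}\geq1/e$. The final survivor has loss $-1$ in such a phase and $0$ in the others. Hence $\E R_T\geq r/e$.

Each expert suffers at most one crash. Its loss sequence is thus the sum of a vector with at most one nonzero entry, equal to $1$, and a vector of norm at most $\sqrt T/r^2=r^{-1/2}$. By \eqref{eq:std}, $H_0\leq1+\sqrt{2\log2}<2.2$. Since $2.2e<6$, an outcome with $R_T\geq r/e$ has $R_T\geq rH_0/6$.

\emph{Part 2.} The class is a binary tree of choices, laid out on the rounds so that different branches overlap little, as in the designs of \cite{nw}. Divide each phase into $r$ slots of $r$ rounds. For each $i\in\{1,\ldots,r\}$ and each binary string of length $i-1$, form a set by choosing one round uniformly from each slot of phase $i$. All choices are independent. For $z\in\{0,1\}^r$, let $G_i(z)$ be the set of the string $z_1\cdots z_{i-1}$.

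Suppose that $z$ and $z'$ first differ at position $i_0$. Then $G_i(z)=G_i(z')$ for $i\leq i_0$, and
\begin{align}
Z(z,z')\triangleq\sum_{i>i_0}|G_i(z)\cap G_i(z')|
\end{align}
is binomial with at most $r^2$ trials and success probability $1/r$. So $\E2^{Z(z,z')}\leq e^r$, and $Z(z,z')\geq4r$ has probability at most $(e/16)^r$. There are fewer than $4^r$ pairs, and $4e/16<1$. We can therefore fix the sets so that $Z(z,z')<4r$ for all $z\neq z'$. The strategy $s_z$ selects expert $2$ on $\bigcup_{i:z_i=1}G_i(z)$ and expert $1$ elsewhere. The class consists of these strategies.

We now generate the losses together with a string $z$. Expert $1$ always has loss $0$. At the start of phase $i$, the bits $z_1,\ldots,z_{i-1}$ are known. Expert $2$ receives independent uniform signs as its losses on $G_i(z)$, and $0$ in the rest of the phase. Set $z_i=1$ if the sum of these $r$ signs is negative, and $z_i=0$ otherwise. By symmetry and \eqref{eq:std}, the expected loss of $s_z$ in each phase is at most $-\frac12\sqrt{r/2}$. Hence
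\begin{align}
\E R_T\geq\frac{r^{3/2}}{2\sqrt2}.
\end{align}

Fix an outcome, with its string $z$, and let $Y_i=\sum_{t\in G_i(z)}\sigma_tl_{t,2}$. The $Y_i$ are independent, with mean zero and variance $r$. For $z'\neq z$, let $i_0$ be the first position where they differ, and for $z'=z$ let $i_0=r$. Then
\begin{align}
\sum_t\sigma_tl_{t,s_{z'}(t)}=\sum_{i<i_0}z_iY_i+z'_{i_0}Y_{i_0}+Y(z'),
\end{align}
where $Y(z')$ is a signed sum of fewer than $4r$ of the $\sigma_t$. We bound the expected maximum over $z'$ of each term.
\begin{itemize}
\item The first is at most $2r$, by Doob's $L^2$ maximal inequality.
\item The second is at most $(\sum_i\E Y_i^2)^{1/2}=r$.
\item The third is at most $\sqrt{2r\log2}\cdot\sqrt{4r}<2.4r$, by \eqref{eq:std}.
\end{itemize}
Thus $H_0\leq5.4r$ on every outcome. Since $2\sqrt2\cdot5.4<16$, an outcome with $R_T\geq\E R_T$ has $R_T\geq\sqrt r\,H_0/16=T^{1/6}H_0/16$.

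\end{document}
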